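# Hiding Dissipation: Lagrangian Approximation of Driven Systems with a Fixed Number of Hidden Coordinates

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask what the Lagrangian hypothesis says about a system when only inputs and outputs are observed and some coordinates are hidden. Conservative models of dissipation normally use a bath whose size grows with the required accuracy and duration. We show that this growth is unnecessary. Let a smooth system with $n$ states and bounded trajectories map the motion of $N$ joints to forces. On every finite horizon, it is approximated arbitrarily well by an undamped, time-independent Lagrangian with positive inertia, nonnegative potential, and $\lceil n/2\rceil+2N+9$ hidden coordinates. The approximation is uniform over motions of bounded speed with a common starting point. The hidden coordinates start from a prepared state whose energy is arbitrarily close to the least possible value, which is zero for passive systems. The coefficient $1/2$ is optimal. If the system forgets its state exponentially and has finite available energy, a Hamiltonian model with $n+N+3$ hidden degrees of freedom is accurate for all time. In contrast, a conservative model of viscous friction with small error $\varepsilon$ over time $T$ needs at least a constant times $NT/\varepsilon$ degrees of freedom if it is linear, or if it also matches the derivative of the input–output map. The constructions rest on an explicit canonical transformation that erases one degree of freedom and can be reused without limit.**

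***Index Terms*—Lagrangian Systems, System Identification, Passivity, Hidden Coordinates, Symplectic Geometry.**

## I. Introduction

MECHANICAL systems are often identified from joint motions and joint forces alone. Cheng and Huang [1] proposed to do so by learning the Lagrangian in a reproducing kernel Hilbert space (RKHS), so that one scalar function accounts for all the forces. Later kernels refine this idea [2]. The approach has two visible limits. Every generalized coordinate must be measured, which fails for unmeasured elasticity. Also, friction lies outside the model. It receives a separate basis in [1], and recent learning methods still add an explicitly dissipative term [3], [4].

The two limits are related, because friction is itself the effect of unmeasured coordinates. We therefore ask how many hidden coordinates a Lagrangian needs in order to reproduce a given relation between motion and force. If the number had to grow with the accuracy, a Lagrangian with few hidden coordinates would be a strong hypothesis about that relation.

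We show that it does not grow. On a finite horizon, a smooth system with $n$ states and $N$ joints is a uniform limit of mechanical systems with $\lceil n/2\rceil+2N+9$ hidden coordinates. Their initial energies tend to the minimum allowed by conservation of energy. Thus the Lagrangian structure costs at most $4N+19$ states more than a black box. For systems with exponential forgetting and finite available energy, a Hamiltonian model of fixed size works on the infinite horizon.

The classical conservative models of friction are baths of oscillators [5], [6]. The closest work is that of Sandberg, Delvenne, and Doyle [7], who approximate linear dissipative systems by linear lossless ones of growing order. They also approximate nonlinear systems with one additional state. That construction imposes an energy balance but no Lagrangian structure, and its initial energy diverges as the error vanishes. They raise the problem of approximation with fixed energy and a fixed number of states, which is the problem treated here. Berry and Robbins [8] derive friction from a chaotic system with few degrees of freedom (DOF), as an ensemble average under slow driving. Tao [9] characterizes the nonsingular flows on compact manifolds that embed in potential wells, in a setting without inputs.

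Inputs are the main difficulty. Any differential equation becomes Hamiltonian once adjoint variables are added [10]. However, exerting a force excites these variables, and they then corrupt the force. They must be erased repeatedly, although canonical maps preserve volume and obey Gromov's non-squeezing theorem [11]. Guth [12] showed that a well-localized DOF can serve as a catalyst for such erasure, at the price of degrading with each use. We take the catalyst idea from him, and wrapping is a familiar device in symplectic embedding problems [12], [13]. Our catalyst is a momentum that equals zero exactly and is returned to zero exactly, so it does not wear out.

Section II proves the finite-horizon theorem. Section III treats the infinite horizon and applies the results to robot friction. Section IV proves lower bounds, and Sections V and VI discuss the results and conclude.

## II. Lagrangian Systems with Hidden Coordinates

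### *A. Models and Notation*

Fix a horizon $T$, finite unless stated otherwise. Let $\mathcal U$ be a set of motions $q(t)\in\mathbb R^N$ with $q(0)=0$ and a common Lipschitz constant $A$, closed under locally uniform convergence. All functions defining our models are $C^\infty$. A differential equation with a fixed initial state is *admissible* if its solutions for $q\in\mathcal U$ exist on the whole horizon and are bounded on bounded time intervals, uniformly in $q$. All models are required to be admissible. For a map $F$ from motions to force histories, $\|F\|$ denotes the supremum of $|F[q](t)|$ over $q\in\mathcal U$ and $t$.

**Definition 1**

*A* state-space model *of order $n\ge1$ is*

$$\dot y=a(t,y,q),\qquad y(0)=y_0\in\mathbb R^n,\qquad F=b(t,y,q). \tag{1}$$

*Its* available energy *[14] is*

$$E(F)=\sup_{q\in\mathcal U,\;t}\Big(-\int_0^tF\cdot\dot q\,ds\Big)\ge0, \tag{2}$$

*and it is* passive *if $E(F)=0$.*

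**Definition 2**

*A* mechanical model *with $k$ hidden coordinates $z\in\mathbb R^k$ is a Lagrangian*

$$\mathcal L=\mathcal L_0(q,\dot q)+\tfrac12\dot z^TG(z)\dot z-V(q,z),\qquad G\succ0,\quad V\ge0. \tag{3}$$

*A* Hamiltonian model *with $K$ hidden DOF $(x,p)\in\mathbb R^{2K}$ is a Lagrangian*

$$\mathcal L=\mathcal L_0(q,\dot q)+p\cdot\dot x-H(q,x,p),\qquad H\ge0. \tag{4}$$

*In both cases the hidden variables start from a fixed state and obey the unforced Euler–Lagrange equations. The output $\hat F$ is $\partial_qV$ or $\partial_qH$, and the energy $\mathcal E$ is $\frac12\dot z^TG\dot z+V$ or $H$, respectively.*

The actuator force is the inverse dynamics of $\mathcal L_0$ plus $\hat F$, so the visible part $\mathcal L_0$ plays no further role. By the Legendre transform, (3) is a case of (4) with $K=k$. Neither model contains damping or explicit time, and both satisfy $\dot{\mathcal E}=\hat F\cdot\dot q$. Since $\mathcal E\ge0$,

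$$\mathcal E(0)\ge E(F)-AT\|\hat F-F\|. \tag{5}$$

We use the following form of Gronwall's inequality.

**Lemma 1**

*Let $\dot x=f(t,x,q)$, $x(0)=x_0$, be admissible, and let $\mathcal K$ be the compact set of points within distance $1$ of its trajectories. There is a constant $C$ with the following property. If a piecewise continuous, right-continuous path $\hat x$ satisfies*

$$\Big|\hat x(t)-x_0-\int_0^tf(s,\hat x,q)\,ds\Big|\le\delta<1/C \tag{6}$$

*whenever $\hat x([0,t))\subset\mathcal K$, then $|\hat x-x|\le C\delta$ throughout.*

*Proof:* Take $C=e^{\Lambda T}$, where $\Lambda$ is a Lipschitz constant of $f$ in $x$ on $\mathcal K$. Gronwall's inequality gives the bound up to the first exit from $\mathcal K$, and $C\delta<1$ excludes an exit. □

In particular, suppose that $\hat x$ solves the same equation with finitely many additional terms $g(t,\hat x,q)e^{i\nu\omega t}$, where $g$ and $\omega\ne0$ are fixed. While $\hat x\in\mathcal K$, both $\hat x$ and $q$ are Lipschitz uniformly in $\nu$. Integration by parts then gives (6) with $\delta=O(1/\nu)$. We refer to this as *averaging*.

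### *B. Driven Systems: A Conservative Formulation*

We first store the state of (1) in oscillators, two numbers in each. A *register system* is

$$\dot u=\alpha(t,u,z,q),\qquad\ddot z=-\partial_zU(t,u,z), \tag{7}$$

with $u\in\mathbb R^d$, $z\in\mathbb R^m$, and a fixed initial state. Its output $P$ consists of the last $N$ components of $u$.

**Proposition 1**

*For every model (1) and every $\varepsilon>0$, there is an admissible register system with $d=N+1$, $m=\lceil n/2\rceil$, and $\|P-F\|\le\varepsilon$.*

*Proof:* See Appendix A. □

Give the registers momenta $p\in\mathbb R^d$, give the oscillators a mass $\eta>0$, and put

$$h=p\cdot\alpha+q\cdot P+\eta U. \tag{8}$$

The Hamiltonian $h+|p_z|^2/(2\eta)$ generates

$$\dot u=\alpha,\qquad\dot p=-\partial_uh,\qquad\ddot z=-\partial_zU-\eta^{-1}(\partial_z\alpha)^Tp, \tag{9}$$

and exerts the force $\partial_qh=P+(\partial_q\alpha)^Tp$. It imitates (7) as long as $p$ is small, but the term $q\cdot P$ drives $p$ away from zero. To reset $p$, we add two DOF, called the *scratch* $(w,p_w)$ and the *tape* $(\ell,p_\ell)$. A map is symplectic if it preserves the sum of the forms $d(\text{momentum})\wedge d(\text{position})$.

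**Proposition 2 (Eraser)**

*For all $R,\delta>0$ there is a symplectic diffeomorphism of $\mathbb R^4$ which, for $|(w,p_w)|\le R$ and $|\ell|\le R$, satisfies*

$$(w,p_w,\ell,0)\mapsto\big(\iota(w,p_w),\ell',0\big),\qquad|\iota(w,p_w)|\le\delta. \tag{10}$$

*Here $\iota$ does not depend on $\ell$.*

*Proof:* Let $I_0=\delta^2/4$. After an area-preserving scaling of each plane and a translation of $p_w$, we may assume $p_w\in[I_0,2I_0]$, $|\ell|\le1$, and $p_\ell=0$. We compose three maps.

The first is the linear symplectic map

$$(w,p_w,\ell,p_\ell)\mapsto(-\ell,\;p_w-p_\ell,\;\ell+w,\;p_w).$$

It sends our point to $(-\ell,p_w,\ell+w,p_w)$, whose first pair lies in the rectangle $[-1,1]\times[I_0,2I_0]$.

The second acts on the first pair only. Choose diffeomorphisms $f,g$ of $\mathbb R$ with $f=\tan$ on $[-1,1]$ and $g(J)=\sqrt{2J}$ on $[I_0/4,2I_0]$. Compose the area-preserving diffeomorphisms

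$$(\varphi,I)\mapsto\big(f(\varphi),I/f'(\varphi)\big),\qquad(r,J)\mapsto\big(r/g'(J),g(J)\big).$$

On the rectangle, the result is $(\varphi,I)\mapsto\sqrt{2I}(\sin\varphi,\cos\varphi)$. The scratch now has angle $-\ell$ and action $p_w$.

The third is the time-one flow of the Hamiltonian (tape position) × (scratch action), where the action is half the squared radius. This flow adds the tape position to the angle and subtracts the action from the tape momentum. The final point is

$$\big(\sqrt{2p_w}\sin w,\;\sqrt{2p_w}\cos w,\;\ell+w,\;0\big),$$

and $\sqrt{2p_w}\le\delta$. □

The eraser requires only that the tape momentum be zero, and it restores this condition. Hence the same two DOF can perform any number of resets.

**Proposition 3**

*Fix (7) and $\eta$. Let $0=t_0<t_1<\cdots$ be a finite or unbounded sequence, and let $\delta_j,R_j>0$. There are a smooth function $\tilde h(t,q,\zeta,z)$, $\zeta\in\mathbb R^{2d+4}$, and an initial state for the Hamiltonian $\tilde h+|p_z|^2/(2\eta)$ with the following property.*

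*For each $q\in\mathcal U$ there is a path $(u,p,z,\dot z)$ that starts from the initial state of (7) with $p=0$ and solves (9) between the times $t_j$. If its norm is at most $R_i$ on $[t_{i-1},t_i)$ for every $i\le j$, then:*

1. *The solution of the $\tilde h$ system exists up to $t_j$, in a compact set independent of $q$.*
2. *$|p(t_j)|\le\delta_j$, and $(u,z,\dot z)$ jumps by at most $\delta_j$ at $t_j$.*
3. *On $[t_{j-1},t_j)$, the variables $(z,\dot z)$ of the $\tilde h$ system are within $\delta_j$ of those of the path, and*

$$|\partial_q\tilde h-P|\le\delta_j+|(\partial_q\alpha)^Tp|. \tag{11}$$

*Proof:* See Appendix A. □

We can now prove the main result.

**Theorem 1**

*Let $T<\infty$ and let $F$ be an admissible state-space model of order $n$. For every $\varepsilon>0$ there is a mechanical model with*

$$k=\lceil n/2\rceil+2N+9 \tag{12}$$

*hidden coordinates such that $\|\hat F-F\|\le\varepsilon$ and $\mathcal E(0)\le E(F)+\varepsilon$.*

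*Proof:* It suffices to obtain both bounds with a fixed multiple of $\varepsilon$.

*Step 1: resets.* Take the register system of Proposition 1. Let $\mathcal K$ be its set from Lemma 1, in the variables $(u,z,\dot z)$, and fix $\eta$ with $\eta|\dot z|^2/2\le\varepsilon$ on $\mathcal K$. Apply Proposition 3 with

$$t_j=jT/J,\qquad\delta_j=J^{-2},\qquad R_j=1+\max_{\mathcal K}|\cdot|,\qquad 1\le j\le J.$$

While $(u,z,\dot z)\in\mathcal K$, the equation for $p$ is linear with bounded coefficients and bounded forcing. Thus $|p|=O(1/J)$. The jumps of $(u,z,\dot z)$ total at most $1/J$. For large $J$, induction on $j$ shows that the bounds $R_j$ hold and that Lemma 1 applies to (7) with $\delta=O(1/J)$. By item 3 we can fix $J$ so that $\tilde F=\partial_q\tilde h$ satisfies $\|\tilde F-F\|\le2\varepsilon$, and $\eta|\dot z|^2/2\le\varepsilon$ along the $\tilde h$ system.

*Step 2: removing explicit time.* Add a *clock* DOF $(s,p_s)$ with $s(0)=0$, and put

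$$H=p_s+\tilde h(s,q,\zeta,z). \tag{13}$$

Then $s=t$, and the other variables and the force are unchanged. Moreover,

$$\frac d{dt}\Big(H+\frac\eta2|\dot z|^2\Big)=\tilde F\cdot\dot q.$$

Choose $p_s(0)$ so that $H(0)=E(F)+(2AT+2)\varepsilon$. Along every trajectory,

$$H(t)\ge H(0)-\varepsilon-E(F)-2AT\varepsilon=\varepsilon.$$

The trajectories lie in a compact set on which $H\ge\varepsilon$. Hence there is a smooth, compactly supported $V\ge0$ that equals $H$ near this set. Replacing $H$ by $V$ changes neither the trajectories nor the force.

*Step 3: positive inertia.* Collect $\zeta$ and the clock into $\xi=(X,Y)\in\mathbb R^{2N+8}$, with positions $X$ and momenta $Y$. We now regard all of $\xi$ as coordinates and add one more coordinate $\theta$, as in the Kaluza–Klein description of a magnetic field [15]. Consider

$$\frac\mu2|\dot\xi|^2+\frac1{2\mu}\big(\dot\theta+Y\cdot\dot X\big)^2+\frac\eta2|\dot z|^2-V(q,\xi,z). \tag{14}$$

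The kinetic energy is positive definite, and the number of coordinates is (12). Keep the initial values of $\xi,z,\dot z$, and set $\dot\xi(0)=0$, $\theta(0)=0$, and $\dot\theta(0)=\mu$. Since $\theta$ is cyclic, $\dot\theta+Y\cdot\dot X=\mu$ for all time. The other equations become

$$\dot X=\partial_YV+\mu\ddot Y,\qquad\dot Y=-\partial_XV-\mu\ddot X,\qquad\eta\ddot z=-\partial_zV. \tag{15}$$

The energy increases by at most $AT\sup|\partial_qV|$. So the solution exists on $[0,T]$, and $\mu|\dot\xi|=O(\sqrt\mu)$. Integrating (15) shows that $(\xi,z,\dot z)$ satisfies (6) for the system of Step 2 with $\delta=O(\sqrt\mu)$. For small $\mu$ we obtain

$$\|\hat F-F\|\le3\varepsilon,\qquad\mathcal E(0)\le E(F)+(2AT+3)\varepsilon+\mu/2.$$

Taking also $\mu\le\varepsilon$ completes the proof. □

### *C. Interpretation of the Construction*

The construction sends energy and information to different places. The work done by the joints is stored in the potential, with the variable $p_s$ keeping the balance. Passivity is what allows this store to start almost empty. The information that a dissipative system would forget is moved to the scratch and the tape.

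Geometrically, the eraser coils a long strip around a thin annulus, and the tape position separates the turns, as in a helix. This contradicts neither Liouville's theorem nor non-squeezing, because the reachable states lie in a hypersurface.

### *D. Model Order and Kernel Lagrangians*

Theorem 1 is nearly optimal for each individual system. For an arbitrary map $F$ from motions to forces, let $n(\varepsilon)$ be the least order of a model (1) within $\varepsilon$ of $F$. Let $k(\varepsilon)\ge1$ be the least number of hidden coordinates of a mechanical model within $\varepsilon$ of $F$.

**Corollary 1**

*If $T<\infty$, $n(\varepsilon)<\infty$, and $\varepsilon'>\varepsilon$, then*

$$n(\varepsilon')/2\le k(\varepsilon')\le\lceil n(\varepsilon)/2\rceil+2N+9.$$

*Proof:* A mechanical model is a model (1) of order $2k$. The upper bound is Theorem 1. □

The nonconstant inertia in (14) can be removed at a cost that depends only on $N$.

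**Corollary 2**

*Theorem 1 holds with $G$ equal to the identity if (12) is replaced by*

$$k=\lceil n/2\rceil+(2N+9)(3N+19).$$

*In both versions, $V\ge0$ can be chosen as a finite linear combination of Gaussian kernels of any prescribed width.*

*Proof:* See Appendix A. □

## III. Application to Robot Inverse Dynamics

### *A. The Infinite Horizon*

Let $T=\infty$. We say that (1) *forgets at rate* $c>0$ if its solutions from every initial time and state exist for all later times, and any two solutions driven by the same $q\in\mathcal U$ satisfy

$$|y(t)-y'(t)|+|F(t)-F'(t)|\le C(s)e^{-ct}|y(s)-y'(s)|,\qquad t\ge s. \tag{16}$$

Here $C(s)$ is finite and depends only on $s$. Exponentially stable linear time-invariant systems have this property.

**Theorem 2**

*Let $T=\infty$. Suppose that an admissible model (1) forgets at rate $c$ and has $E(F)<\infty$. For every $\varepsilon>0$ there is a Hamiltonian model with $n+N+3$ hidden DOF and $\mathcal E(0)\le E(F)+\varepsilon$ such that*

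$$|\hat F[q](t)-F[q](t)|\le\varepsilon e^{-ct}\qquad\text{for all }q\in\mathcal U,\ t\ge0.$$

*Proof:* See Appendix B. □

### *B. Friction*

Let $F=f(q,\dot q)$, where $f(q,v)$ is smooth, is globally Lipschitz in $v$ uniformly in $q$, and satisfies $v\cdot f(q,v)\ge0$. This includes the viscous and $\tanh$ friction terms of [1] with nonnegative coefficients.

**Corollary 3**

*Suppose that the motions in $\mathcal U$ start from rest and have $A$-Lipschitz velocities. Then, for every $\varepsilon>0$, such a friction law is reproduced with initial energy at most $\varepsilon$*

1. *on any finite horizon, with error at most $\varepsilon$, by a mechanical model with $\lceil5N/2\rceil+9$ hidden coordinates;*
2. *for all time, with error at most $\varepsilon e^{-t}$, by a Hamiltonian model with $2N+3$ hidden DOF.*

*Proof:* Let $\gamma(t)=\gamma_0e^t$ with $\gamma_0\ge4$. Consider the model of order $N$ given by

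$$\dot y=v:=\gamma(t)(q-y),\qquad y(0)=0,$$

with output $f(q,v)$. The quantity $D=e^t(v-\dot q)$ satisfies $D(0)=0$ and

$$\dot D=-(\gamma-2)D+e^t(\dot q-\ddot q).$$

Since $\gamma-2\ge\gamma/2$, we have $|D|\le4A/\gamma_0$. The output error is therefore $O(e^{-t}/\gamma_0)$, and the available energy is $O(1/\gamma_0)$. Differences of solutions decay by the factor $\exp(-\gamma_0(e^t-e^s))$, so (16) holds with $c=1$. Take $\gamma_0$ large and apply Theorems 1 and 2. □

For example, five hidden DOF imitate a single damper forever. On any finite horizon, 24 hidden mechanical coordinates suffice for the friction of a six-joint arm.

### *C. Testing the Lagrangian Hypothesis*

Suppose that $M$ force samples are collected with independent Gaussian noise of covariance $\sigma^2I$, $\sigma>0$. Each run starts from the model's initial state. The motions in $\mathcal U$ and the sampling times may be chosen adaptively.

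**Corollary 4**

*Let $T<\infty$ and $E_0>0$, and let $k$ be given by (12). Suppose that a test rejects with probability at most $\beta$ under every mechanical model with $k$ hidden coordinates and $\mathcal E(0)\le E_0$. Then it rejects with probability at most $\beta$ under every passive model of order $n$.*

*Proof:* By the chain rule, the Kullback–Leibler divergence between the data laws of two models at distance $\varepsilon$ is at most $M\varepsilon^2/(2\sigma^2)$. Apply Theorem 1 and Pinsker's inequality, and let $\varepsilon\to0$. □

## IV. Lower Bounds

The energy in Theorem 1 is optimal by (5). To bound the dimension, let $T<\infty$ and let $\mathcal U$ consist of all motions with $q(0)=\dot q(0)=0$ and $|\ddot q_i|\le1$ for every $i$. The first bounds use the Borsuk–Ulam theorem, as in the theory of nonlinear widths [16].

**Theorem 3**

1. *For all $n$ and $N$, there is a passive linear model of order $n$ at positive distance from the set of Hamiltonian models with $K<n/2$.*
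2. *Viscous friction $F=\dot q$ is at positive distance from the set of mechanical models with $k<N$.*

*Proof:* For the first part, take

$$\dot y_i=i(q_1-y_i),\qquad y_i(0)=0,\qquad F=e_1\sum_{i=1}^n(q_1-y_i).$$

With $r_i=q_1-y_i$ we have $F\cdot\dot q=\sum_i(r_i\dot r_i+ir_i^2)$, so the model is passive. The functionals $q\mapsto y_i(T/2)$ are linearly independent on smooth motions supported in $(0,T/2)$. Choose an $n$-dimensional space of such motions on which $q\mapsto y(T/2)$ is injective, and a small sphere $S\subset\mathcal U$ about its origin. The maximum of $|F[q]|$ on $[T/2,T]$ is then at least some $\varepsilon_0>0$ for all $q\in S$.

If $2K<n$, the Borsuk–Ulam theorem gives $q\in S$ such that $q$ and $-q$ produce the same hidden state at $T/2$. The two model outputs agree afterwards, while the true outputs are opposite. The error is thus at least $\varepsilon_0$.

For the second part, take motions $q=v\phi(t)\in\mathcal U$ with $|v|=1$, $\phi(T/2)=0$, and $\dot\phi(T/2)\ne0$. If $k<N$, some pair $\pm v$ gives the same $z(T/2)$, and hence the same force $\partial_qV(0,z(T/2))$. The error is at least $|\dot\phi(T/2)|$. □

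The next bound shows that fixed dimension requires nonlinearity, and that it is lost if derivatives must also be approximated. Let $D_qv$ denote the derivative of $\hat F$ at $q$ in the direction $v$.

**Theorem 4**

*There is an absolute constant $c_0>0$ such that every Hamiltonian model with $K$ hidden DOF satisfies, at every $q\in\mathcal U$,*

$$\sup_{v\in\mathcal U,\;t}|(D_qv)(t)-\dot v(t)|\ge\frac{c_0NT}{2K+N}. \tag{17}$$

*If $H$ is a quadratic polynomial, the same lower bound holds for the distance from $\hat F$ to viscous friction.*

*Proof:* Let $(\delta x,\delta p)$ and $(\tilde\delta x,\tilde\delta p)$ be the state variations caused by $v$ and $\tilde v$. Differentiating $\delta p\cdot\tilde\delta x-\tilde\delta p\cdot\delta x$ along the variational equations gives the standard identity [10]

$$\int_0^T(\tilde v\cdot D_qv-v\cdot D_q\tilde v)\,dt=\big(\delta p\cdot\tilde\delta x-\tilde\delta p\cdot\delta x\big)(T). \tag{18}$$

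Fix $\phi,\psi\in C_c^\infty(0,1)$ with $|\phi''|+|\psi''|\le1$ and $c_0:=\int\psi\phi'>0$. Put $J=\lfloor2K/N\rfloor+1$ and $\Delta=T/J$. For $a_j,b_j\in[-1,1]^N$, let

$$v(t)=\Delta^2\sum_{j=0}^{J-1}\big[a_j\phi(t/\Delta-j)+b_j\psi(t/\Delta-j)\big].$$

Define $\tilde v$ by replacing $(a_j,b_j)$ with $(-b_j,a_j)$. Both motions belong to $\mathcal U$, and their components are bounded by $\Delta^2$.

The condition $(\delta x,\delta p)(T)=0$ imposes $2K$ linear equations on the $2JN$ coefficients. Choose an extreme point of the resulting section of the cube. At least $2JN-2K\ge JN$ of its coordinates equal $\pm1$. For this choice (18) vanishes, whereas

$$\int_0^T(\tilde v\cdot\dot v-v\cdot\dot{\tilde v})\,dt=2c_0\Delta^4\sum_j(|a_j|^2+|b_j|^2)\ge2c_0\Delta^4JN.$$

If $e$ is the left side of (17), the two integrals differ by at most $2eN\Delta^2T$. Hence $e\ge c_0\Delta$, which proves (17). If $H$ is quadratic, then $\hat F$ is affine and $D_qv=(\hat F[v]-\hat F[-v])/2$. This gives the last assertion. □

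## V. Discussions

When every coordinate is measured, the Euler–Lagrange equation ties the outputs together, and the kernels of [1] exploit this. Corollaries 1 and 4 describe the opposite situation. Once a few times $N$ coordinates are hidden and the potential is unrestricted, the Lagrangian form constrains the state dimension, up to an additive term, and the available energy. Any further statistical benefit of such a model must come from additional assumptions, such as a bound on its RKHS norm.

Our theorems concern representation and do not provide an efficient learning algorithm. The inertia, the potential, and the initial state depend on the target, the class of motions, the horizon, and the accuracy, though not on the particular motion. We give no bound on the derivatives of the potential. By Theorem 4, the approximations to a damper cannot converge together with their first variations. The initial state is also not an equilibrium, since the clock is running, and Theorem 2 uses a tape momentum that is exactly zero.

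Three questions remain open. The first is whether Theorem 2 holds for mechanical models, since Step 3 of Theorem 1 does not keep the tape momentum exactly zero. The second is whether time-invariant passive systems can be approximated in fixed dimension from an exact ground state. The third is the least number of hidden coordinates for viscous friction, which lies between $N$ and $\lceil5N/2\rceil+9$.

## VI. Conclusion

On a finite horizon, every admissible driven system of order $n$ is a uniform limit of conservative mechanical systems with $n/2+O(N)$ hidden coordinates and asymptotically minimal initial energy. With exponential forgetting and finite available energy, a Hamiltonian model of fixed size remains accurate for all time. The growth of the classical heat bath is therefore a consequence of its linearity. A nonlinear bath can erase and reuse a fixed set of coordinates.

## Appendix A

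*Proof of Proposition 1:* Add a constant state if necessary, so that $n=2m$. By the Weierstrass theorem and Lemma 1, we may assume that $a$ and $b$ are polynomials. We make three further approximations, fixing each parameter before choosing the next.

First, let

$$c(t)=\sqrt2\,(\cos\sigma t,\cos2\sigma t,\dots,\cos n\sigma t).$$

The matrix $cc^T-I$ contains only frequencies that are nonzero multiples of $\sigma$. By averaging, the solution of $\dot y=cc^Ta$ converges to that of (1) as $\sigma\to\infty$.

Second, introduce a scalar $v$ and the output register $P$ by

$$\dot y=cv,\qquad\dot v=\gamma(c\cdot a-v),\qquad\dot P=\gamma(b-P), \tag{A.1}$$

with $v(0)=0$ and $P(0)=b(0,y_0,0)$. While $y$ remains in a compact set, $v$ is bounded independently of $\gamma$. Integration by parts gives

$$\int_0^tc\,(v-c\cdot a)\,ds=-\gamma^{-1}\int_0^tc\,\dot v\,ds=O(1/\gamma).$$

By Lemma 1, $y$ converges to the preceding solution as $\gamma\to\infty$. The function $b(t,y(t),q(t))$ is Lipschitz uniformly in $\gamma$ and $q$, so $|P-b|=O(1/\gamma)$.

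Third, identify $\mathbb R^{2m}$ with $\mathbb C^m$. Let $\Omega=\nu\omega$, where $\omega_1,\dots,\omega_m>0$ are rationally independent. For a real polynomial $\phi(t,y,q)$, define the real function $\phi^\sharp(t,z,q)$ by the substitution

$$y^\beta\bar y^{\beta'}\mapsto2^{|\beta+\beta'|}\binom{\beta+\beta'}{\beta}^{-1}e^{-i(\beta-\beta')\cdot\Omega t}z^{\beta+\beta'},$$

in multi-index notation. Suppose $z_l=\operatorname{Re}(e^{i\Omega_lt}y_l)$. By the binomial theorem, $\phi^\sharp-\phi$ is a finite sum of fixed polynomials times factors $e^{ij\cdot\Omega t}$ with $j\in\mathbb Z^m\setminus\{0\}$.

Now consider

$$\begin{aligned}\ddot z_l&=-\Omega_l^2z_l+2\Omega_lv\operatorname{Re}\big(ie^{i\Omega_lt}c_l(t)\big),\\ \dot v&=\gamma(c\cdot a^\sharp-v),\qquad\dot P=\gamma(b^\sharp-P),\end{aligned}\tag{A.2}$$

where $c_l$ are the complex components of $c$ and the dot product remains the real one. This is a register system with $u=(v,P)$. Put

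$$y_l=e^{-i\Omega_lt}(z_l-i\dot z_l/\Omega_l),$$

and choose $z(0),\dot z(0)$ so that $y(0)=y_0$. Then $z_l=\operatorname{Re}(e^{i\Omega_lt}y_l)$ and

$$\dot y_l=v\big(c_l-e^{-2i\Omega_lt}\bar c_l\big).$$

In the variables $(y,v,P)$, system (A.2) is therefore (A.1) plus oscillatory terms. Averaging as $\nu\to\infty$ finishes the proof. □

*Proof of Proposition 3:* Write $\zeta=(u,p,w,p_w,\ell,p_\ell)$. Start with $u,z,\dot z$ as in (7) and all other variables zero.

We first construct one reset. For $i=1,\dots,d$, apply the linear symplectic map

$$(u_i,p_i,w,p_w)\mapsto(u_i+w,\;p_w,\;u_i,\;p_i-p_w),$$

and then apply Proposition 2 to the scratch and the tape. At each use, choose its parameter $R$ large enough for the compact set reached so far. Given $R$ and $0<r'\le r$, this produces a symplectic diffeomorphism $\Psi$ with the following properties on

$$S=\{|u|,|p|,|\ell|\le R,\ \ |(w,p_w)|\le r,\ \ p_\ell=0\}.$$

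The new registers satisfy $|u'-u|\le\sqrt d\,r$ and $|p'|\le\sqrt d\,r$, and they do not depend on $\ell$. The new scratch has norm at most $r'$, and the new tape momentum is zero.

Next choose a decreasing sequence $0<r_j\le1$. We require $\sqrt d\,r_j\le\delta_j/2$. We also require

$$|\partial_qh(t,q,u',p',z)-P|\le\delta_j/2$$

whenever $0\le t\le t_j$, $|q|\le At_j$, $|u|,|z|\le R_j+1$, and $|u'-u|,|p'|\le\sqrt d\,r_j$. Here $P$ is the output part of $u$. This is possible by (8).

Put $W_1=0$. Inductively, let $\Psi_j$ and $S_j$ be as above with $R=R_j+W_j+1$, $r=r_j$, and $r'=r_{j+1}/2$. Let $W_{j+1}$ bound $|\ell|$ on $\Psi_j(S_j)$. Set $\Theta_0=\mathrm{id}$ and $\Theta_j=\Psi_j\circ\Theta_{j-1}$. On $[t_{j-1},t_j]$ define

$$\tilde h=(1-\chi_j(t))\,h\circ\Theta_{j-1}+\chi_j(t)\,h\circ\Theta_j, \tag{A.3}$$

where composition acts on $\zeta$ only. The smooth function $\chi_j\in[0,1]$ vanishes before $t_j-\kappa_j>t_{j-1}$ and equals $1$ near $t_j$. The pieces form a smooth function of $t$, which we continue by $h\circ\Theta_0$ for $t<0$ and by the last piece beyond a final time.

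On the $j$th interval, use the canonical coordinates $\Theta_{j-1}(\zeta)$. Assume inductively that at $t_{j-1}$ they satisfy

$$p_\ell=0,\qquad|\ell|\le W_j,\qquad|(w,p_w)|\le r_j/2.$$

Define the path on $[t_{j-1},t_j)$ as the solution of (9) from the current values of $(u,p,z,\dot z)$. Before $t_j-\kappa_j$, the actual solution coincides with this path, and the scratch and tape are constant.

In the remaining window, (A.3) reads $(1-\chi_j)h+\chi_j\,h\circ\Psi_j$. Its derivative with respect to $\ell$ vanishes on $S_j$, so the vector field is tangent to $\{p_\ell=0\}$ there. The vector field is also bounded on the relevant compact set, independently of $\kappa_j$ and $q$. For small $\kappa_j$, the solution therefore remains in $S_j$, with $p_\ell=0$ exactly, and stays within $O(\kappa_j)$ of the path.

Passing to the coordinates $\Theta_j(\zeta)$ at $t_j$ applies $\Psi_j$. This gives items 1 and 2 and restores the induction hypothesis. In the window, the force is, up to $O(\kappa_j)$, a convex combination of $P+(\partial_q\alpha)^Tp$ and a vector within $\delta_j/2$ of $P$. Decreasing $\kappa_j$ gives item 3. □

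*Proof of Corollary 2:* Nash's theorem [17] states that a compact smooth Riemannian manifold of dimension $l$ embeds smoothly and isometrically in $\mathbb R^{l(3l+11)/2}$. The coordinates $(\xi,\theta)$ in (14) have dimension $l=2N+9$ and remain in a compact set. Modify the metric and $V\ge0$ away from this set so that they become periodic in $(\xi,\theta)$, and embed the resulting torus as a submanifold $\mathcal M$.

We enforce the constraint by a stiff potential, following [18]. Let $Z$ be the ambient coordinate and $\Pi$ the nearest-point projection onto $\mathcal M$. Choose a compactly supported $\tilde V\ge0$ equal to $V(q,\Pi Z,z)$ near $\mathcal M$. Choose $W\ge0$ equal to $\frac12\operatorname{dist}(Z,\mathcal M)^2$ near $\mathcal M$ and bounded away from zero elsewhere. Give $Z$ unit mass and use the potential $\tilde V+W/\kappa$, with the embedded initial position and velocity. The initial energy is unchanged. The energy balance bounds $\dot Z$ and $\dot z$ and gives $\operatorname{dist}(Z,\mathcal M)=O(\sqrt\kappa)$.

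Let $Q(Z)$ be the orthogonal projector onto $T_{\Pi Z}\mathcal M$. Then $Q\nabla W=0$, and $Q$ is constant along normal fibers. Thus

$$\frac d{dt}(Q\dot Z)=\dot Q\dot Z-Q\nabla_Z\tilde V,\qquad\dot Q=DQ(Z)[Q\dot Z]. \tag{A.4}$$

Take any $\kappa_i\to0$ and $q_i\in\mathcal U$. By (A.4) and the Arzelà–Ascoli theorem, along a subsequence $q_i$, $Z_i$, $Q\dot Z_i$, $z_i$, and $\dot z_i$ converge uniformly, and $\dot Z_i$ converges weakly. The second identity shows that $\dot Q_i$ converges uniformly, so the first identity passes to the limit.

The limit lies in $\mathcal M$ and satisfies $Q(\ddot Z+\nabla_Z\tilde V)=0$, together with the equation for $z$. These are the Euler–Lagrange equations of (14). By uniqueness and continuous dependence on $q$, the outputs converge uniformly over $\mathcal U$. Rescaling $z$ makes its mass one.

For the last assertion, add a small constant so that $V>0$. Translates of a Gaussian span a dense subspace of $C^1$ on compact sets, because their derivatives with respect to the center span all polynomial multiples of that Gaussian. Approximate $\sqrt V$ in $C^1$ by such a finite combination $g$, using twice the prescribed variance. Then $g^2\ge0$ is a finite combination of Gaussians with the prescribed variance, and Lemma 1 applies. □

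## Appendix B

*Proof of Theorem 2:* Let $0<\varepsilon\le1$. By admissibility, $|\dot F(t)|\le B(t)$ almost everywhere, with $B$ locally bounded and independent of $q$. Choose a smooth $\gamma(t)\ge2c+2B(t)e^{ct}/\varepsilon$, and add the register

$$\dot P=\gamma(t)\big(b(t,y,q)-P\big),\qquad P(0)=b(0,y_0,0).$$

The quantity $D=e^{ct}(P-F)$ satisfies $\dot D=-(\gamma-c)D-e^{ct}\dot F$. Hence

$$|P-F|\le\varepsilon e^{-ct}. \tag{B.1}$$

For two solutions with the same input, $D'=e^{ct}(P-P')$ satisfies $\dot D'=-(\gamma-c)D'+\gamma e^{ct}(F-F')$. Since $\gamma\le2(\gamma-c)$, (16) implies that $u=(y,P)$ obeys

$$|u(t)-u'(t)|\le C_1(s)e^{-ct}|u(s)-u'(s)| \tag{B.2}$$

for a finite $C_1(s)$.

This is a register system with $d=n+N$ and no oscillators. We apply Proposition 3, requiring $\sum_jC_1(t_j)\delta_j\le\varepsilon$. The equation for $u$ does not involve $p$. Summing (B.2) over the jumps shows that the path stays within $\varepsilon e^{-ct}$ of the unperturbed solution.

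On each interval $[i,i+1]$, its $u$ component therefore lies in a compact set that does not depend on the choice of $t_j$ and $\delta_j$. Let $B_i\ge1$ bound $|q|$, $|\partial_u\alpha|$, and $|\partial_q\alpha|$ there. Let the $t_j$ divide this interval into steps of length $\Delta_i$. On a step $[t_{j-1},t_j)$, with $\delta_0=0$,

$$|p|\le(\delta_{j-1}+B_i\Delta_i)e^{B_i\Delta_i}.$$

Choose first the $\Delta_i$ and then the $\delta_j$ so small that the summability condition holds and

$$B_i|p|\le\varepsilon e^{-c(i+1)},\qquad\delta_j\le\varepsilon e^{-ct_j}.$$

Choose $R_j$ to exceed the bound on $|u|$ by $1$. By induction on $j$, the hypothesis of Proposition 3 holds on every step. Combining (11), (B.1), and the effect of the jumps gives

$$|\partial_q\tilde h-F|\le4\varepsilon e^{-ct}\qquad\text{for all }t\ge0.$$

Finally add the clock (13), with $H(0)=E(F)+(4A/c+1)\varepsilon$. The total error in the work is at most $4A\varepsilon/c$, so $H\ge\varepsilon$ along every trajectory. Replace $H$ by $\rho(H)$, where $\rho\ge0$ is smooth and $\rho(x)=x$ for $x\ge\varepsilon/2$. The trajectories and the force are unchanged. The registers, scratch, tape, and clock have $n+N+3$ DOF in total. Rescaling $\varepsilon$ completes the proof. □
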